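# Exponentially Many Subclasses, No Subclass Labels: Learning Gaussian Attribute Models Through Polynomially Invertible Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on coarse labels can fail on subclasses that nobody annotated. Sohoni et al. (2020) model this with $k$ hidden attributes that set the law of Gaussian latent features, which are observed through a map $g$ into $\mathbb R^d$. Their guarantee needs the inverse of $g$ to be given, and it needs examples from each of the $2^k$ subclasses. We study the case where the subclasses share a covariance, each attribute has boundedly many values, and $g$ is a constant-degree polynomial with a constant-degree polynomial left inverse. Under polynomial conditioning bounds, we recover the informative latent features up to an affine map, from unlabeled data and in polynomial time. The attributes may be dependent, the subclasses may overlap, and $g$ may be a nonlinear bijection.

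Suppose further that the attributes are binary and shift the mean additively, that their low-order moments are nondegenerate, and that the class depends on boundedly many of them. Then $\mathrm{poly}(d)/\epsilon^2$ coarsely labeled examples determine a classifier whose worst error over **all $2^k$ subclasses, including those of probability zero**, is within $\epsilon$ of optimal. We compute it in polynomial time when the latent noise is diagonal. For general noise and two classes, we match the best latent halfspace in polynomial time.

## 1 Introduction

The classes of a real dataset are rarely homogeneous. Images with the same diagnosis differ in scanner, age group, prior treatment and many other respects, and a model that is accurate on average may fail on some combination of these attributes. When the attributes are unrecorded, this is called *hidden stratification* [1].

Sohoni et al. [2] proposed GEORGE, which clusters a learned representation and runs group distributionally robust optimization (GDRO) [3] on the clusters. They also gave a generative model for the problem, and proved an $\tilde O(n^{-1/2})$ bound on the excess worst-subclass risk of a soft version of the method. Their analysis leaves two obstacles.

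The first is that the feature space in which the subclasses are Gaussian must be supplied. Their experiments show how much depends on the representation, and they list learning it as future work.

The second is that $k$ attributes create $2^k$ subclasses. Their constants involve the inverse of the smallest subclass proportion, which is at least $2^k$. For moderate $k$, most subclasses never appear in the sample, so they cannot be clustered or reweighted.

We overcome both obstacles for a nonlinear family of these models. The work has three parts.

First, in Section 3 we specify the family. The subclasses share an unknown covariance, and the unknown map $g$ and a left inverse of it are polynomials of bounded degree. We show that GDRO over halfspaces can fail almost completely on an absent subclass in this family, even with true subclass labels and infinite data.

Second, in Section 4 we introduce GERTRUDE, a procedure that never assigns examples to subclasses. It finds the *Stein identities* of the data, that is, the differential operators $D$ with $\mathbb E[Df(X)]=0$ for all polynomials $f$. It then finds the first-order operators that preserve these identities. Both searches are linear algebra. Inside an expectation, the resulting operators act as multiplication by the hidden attributes.

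Third, in Section 5 we prove two guarantees under polynomial conditioning bounds. Theorem 1 recovers the feature space in polynomial time, for attributes with boundedly many values. Theorem 2 treats additive binary attributes with nondegenerate low-order moments, and a class that depends on boundedly many of them. It gives excess worst-subclass error $\mathrm{poly}(d)/\sqrt n$ over all $2^k$ subclasses.

The exponents of our polynomials are large, and we make no claim of practical performance. The last step of Theorem 2 is an optimization that uses no data, and we prove it efficient only in the two cases named in the abstract.

## 2 Background

### 2.1 Related Work

**Robustness without group labels.** Protecting every subpopulation above a given mass [4, 5] needs no annotations, but says nothing about subclasses of negligible mass. Compositional risk minimization [6] is closest to our goal of covering unseen attribute combinations. It handles a broad class of additive energy models, but it trains on attribute labels.

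**Binary latent variables with linear mixing.** Arora et al. [7] learn $X=AZ+\text{noise}$ in polynomial time for independent attributes and Gaussian noise of unknown covariance. Jaffe et al. [8] allow dependent attributes with isotropic noise, in time that is in general exponential in $k$. Our Step 3 solves a noiseless linear problem and is not new. It is the analytical constant modulus method of van der Veen and Paulraj [9]; see also [10].

**Nonlinear mixing.** Unrestricted nonlinear mixing is unidentifiable [11]. Identifiability holds with observed auxiliary variables [12], and without them for Gaussian mixtures under piecewise affine maps [13]. These results give no efficient algorithm. Ahuja et al. [14] treat polynomial decoders whose coefficient matrix has full column rank, which forces a *linear* left inverse. Chen et al. [15] efficiently learn polynomial images of a single Gaussian, in a smoothed setting with many more outputs than latent variables. We assume neither smoothing nor extra outputs. To our knowledge, Theorem 1 is the first polynomial-time guarantee for unlabeled feature recovery that covers nonlinear polynomial bijections.

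**Techniques.** We start from Gaussian integration by parts [16]. Recovering differential equations for a density from its moments appears in [17, 18]. Step 2 is modeled on the *eigenring* method for factoring differential operators [19], and related ideas are used to learn sums of powers of polynomials [20]. Interpolating polynomials are a standard tool for Gaussian mixtures [21]. Our contribution is to show that the first-order part of the eigenring encodes the latent features, and that it is stably determined by moments whose order does not depend on $k$.

### 2.2 Problem Setup

We observe $n$ independent copies of $(X,Y)$, with $X\in\mathbb R^d$. Each has a hidden subclass $Z\in\mathcal Z$, and $Y=h(Z)$. Write $\mathbb P_z$ and $\mathbb E_z$ for the law of subclass $z$. The model below defines this law even when $z$ has probability zero. For a possibly randomized classifier $\chi$, let

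$$R_{\rm robust}(\chi)=\max_{z\in\mathcal Z}\mathbb P_z\big(\chi(X)\ne h(z)\big),\qquad R^*=\inf_\chi R_{\rm robust}(\chi).$$

The infimum is over all measurable randomized classifiers, so $R^*$ is the *inherent hardness* of [2] for an unrestricted function class.

Running times count real arithmetic operations. We allow Gaussian random draws, and eigendecompositions at polynomial cost.

## 3 Modeling Many Hidden Subclasses

### 3.1 The Data Generating Process

Attribute $i$ takes values in a set $A_i\subset\mathbb R$ with at most $p$ elements, and $\mathcal Z=A_1\times\dots\times A_k$. Given $Z=z$, the latent vector $V\in\mathbb R^m$, $m\ge k$, and the observation are

$$V\sim\mathcal N(\mu_z,\Gamma),\qquad \mu_z=(z,0),\qquad \Gamma=\mathrm{diag}(\Sigma,I_{m-k}),\qquad X=g(V).\tag{1}$$

Write $V=(U,N)$, where $U\in\mathbb R^k$ holds the informative features and $N$ is independent nuisance. Any model in which the mean of $V$ is an injective affine function of $z$, with a common nonsingular covariance, takes this form once an affine map is absorbed into $g$.

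For a polynomial, or a differential operator with polynomial coefficients, $\|\cdot\|$ is the Euclidean norm of its coefficient vector. One parameter $\kappa\ge\max(d,2)$ collects all conditioning bounds.

- **(A1)** The map $g$ is a polynomial of degree at most $r$. Some polynomial map $u:\mathbb R^d\to\mathbb R^m$ of degree at most $r$ satisfies $u\circ g=\mathrm{id}$. The coefficients of both lie in $[-\kappa,\kappa]$.
- **(A2)** We have $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\mathrm{Cov}(Z)\succeq\kappa^{-1}I$. The elements of each $A_i$ lie in $[-\kappa,\kappa]$ and are at least $1/\kappa$ apart.

Assumption (A1) allows any bounded number of invertible affine layers and bounded-degree coupling layers $(v,v')\mapsto(v,v'+F(v))$. For these maps the data have full support, so the support reveals nothing about $g$. Assumption (A2) allows the noise to be polynomially larger than the distance between subclasses.

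Since $Z$ may occupy any part of the grid, the model includes every mixture of $p$ Gaussians with a common covariance. It also includes common-covariance models in which each feature mean is an arbitrary function of $\log_2p$ binary attributes.

To reach absent subclasses we add a third assumption, with a constant $q\ge2$.

- **(A3)** Each $A_i=\{-1,1\}$, and $h$ depends on at most $q$ attributes. Every multilinear polynomial $F$ of degree at most $q$ satisfies $\mathbb E F(Z)^2\ge\kappa^{-1}\|F\|^2$.

The moment condition holds, for instance, if a $1/\kappa$ fraction of the population follows a $2q$-wise uniform distribution and the rest is arbitrary. Such distributions exist on only $k^{O(q)}$ subclasses.

The learner knows $r,p,q$. It does not know $g,u,\Sigma,h,k,m$, the sets $A_i$, or the law of $Z$.

### 3.2 Would Subclass Labels Solve the Problem?

GDRO with true labels is the usual benchmark, but it protects only the subclasses that occur. Let $\Phi$ be the standard normal distribution function.

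**Example 3.1.** *Fix $\tau>0$. For all large $k$ there is a model satisfying (A1)–(A3), with linear $g$ and $\kappa=\mathrm{poly}(k)$, in which some halfspace has robust error $\Phi(-\tau/\sqrt2)$. Yet every halfspace that minimizes the worst error over the subclasses of positive probability has robust error at least $\Phi(\tau/2)$.*

The two errors tend to $0$ and $1$ as $\tau$ grows. Appendix A.1 gives the construction.

Some condition beyond (A2) is needed to locate absent subclasses. Suppose we see Gaussians centered at $(1,1)$ and $(1,-1)$ in one class, and at $(-1,1)$ in the other. Two additive models fit these data exactly. One puts the missing center at $(-1,-1)$, and the other at $(-1,3)$.

## 4 GERTRUDE: Learning Features from Stein Identities

If $V\sim\mathcal N(z,\sigma^2)$, then $\mathbb E[Vf(V)-\sigma^2f'(V)]=z\,\mathbb E f(V)$. The operator on the left does not involve $z$, yet it multiplies expectations by $z$. We transport it through $g$ by defining, for $j\le m$,

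$$T_jf=u_jf-\sum_{l\le m}\Gamma_{jl}\,\big\langle(\partial_lg)\circ u,\nabla f\big\rangle.\tag{2}$$

Put $A_j=\{0\}$ for $j>k$, and let

$$\rho_j(t)=\prod_{a\in A_j}(t-a),\qquad S_j=\rho_j(T_j),\qquad w(x)=x-g(u(x)).$$

For every $z\in\mathcal Z$ and every polynomial $f$ of $X$ (see Appendix A.2),

$$\mathbb E_z[T_if]=z_i\,\mathbb E_z[f]\quad(i\le k),\qquad \mathbb E_z[S_jf]=0,\qquad \mathbb E_z[w_lf]=0.\tag{3}$$

Since $T_i1=u_i$, finding $T_i$ yields a latent feature. The equation $\mathbb E[\rho_i(T)f]=0$ is nonlinear in $T$, and we replace it by two linear problems.

Let $\mathcal D_1$ be the space of differential operators on $\mathbb R^d$ of order at most $1$ with coefficients of degree at most $r^2$. Let $\mathcal D_p\supset\mathcal D_1$ be the space with order at most $p$ and degree at most $pr^2$. Then $\mathcal D_1$ contains each $T_j$, and $\mathcal D_p$ contains each $S_j$ and multiplication by each $w_l$.

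Write $\hat{\mathbb E}$ for the sample mean and set $\delta=n^{-1/2}$. Our linear systems may have no spectral gap, so we avoid exact kernels. The *soft kernel* of a matrix $M$ is the list of columns of $\Pi=(I+\delta^{-2}M^\top M)^{-1/2}$. It satisfies

$$\|\Pi\|\le1,\qquad\|M\Pi\|\le\delta,\qquad\|\Pi^{-1}x\|^2=\|x\|^2+\delta^{-2}\|Mx\|^2.\tag{4}$$

Thus each column nearly solves $Mx=0$, and each near-solution is a combination of the columns with controlled coefficients.

The degrees $b_1$ and $b_2$ below depend only on $r$ and $p$. They are fixed by Lemma 3 and then Lemma 2.

### 4.1 Step 1: Finding the Identities

Consider the linear map $D\mapsto(\hat{\mathbb E}[Df])_f$, where $f$ ranges over monomials of degree at most $b_2$. Let $\mathcal K_p$ and $\mathcal K_1$ be its soft kernels on $\mathcal D_p$ and on $\mathcal D_1$.

### 4.2 Step 2: Finding the Operators That Preserve Them

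Let $\mathcal L$ be the soft kernel on $\mathcal D_1$ of

$$T\mapsto\Big(\hat{\mathbb E}[T(Df)],\ \ \hat{\mathbb E}[(T1)\,(D'f)]\Big)_{D\in\mathcal K_p,\ D'\in\mathcal K_1,\ f},$$

where $f$ ranges over monomials of degree at most $b_1$. The second group of constraints removes the nuisance.

Take an orthonormal eigenbasis of the sample covariance matrix of the functions $(T1)_{T\in\mathcal L}$. For each basis vector $e$ with eigenvalue above $\sqrt\delta$, form $\sum_Te_TT$. Call these operators $Q_1,Q_2,\dots$. The learned representation is $\hat\phi=(Q_11,Q_21,\dots)$.

### 4.3 Step 3: Separating Binary Attributes

Treat $\hat{\mathbb E}[Q_{a_1}\cdots Q_{a_j}1]$, for $a_1\le\dots\le a_j$ and $j\le4$, as the moments of a vector $W\in\mathbb R^k$. Form the moment matrix indexed by monomials of degree at most $2$. Project two independent standard Gaussian vectors onto the span of its $k$ lowest eigenvectors, and read the results as quadratics $\hat F,\hat F'$.

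Let $\hat c$ be the critical point of $\hat F$. Let $\hat e_1,\dots,\hat e_k$ be unit eigenvectors of $(\nabla^2\hat F')(\nabla^2\hat F)^{-1}$. Define $\hat T_i$ as $\langle\hat e_i,Q-\hat c\rangle$ divided by the square root of the estimated second moment of $\langle\hat e_i,W-\hat c\rangle$.

### 4.4 Step 4: Modeling Every Subclass

Set $\hat u_i=\hat T_i1$, and let $\hat\Sigma$ be the symmetric part of $\big(\hat{\mathbb E}[\hat u_i\hat u_j-\hat T_i\hat T_j1]\big)_{ij}$.

For each label $y$, write the normal equations for regressing $\mathbf 1(Y=y)$ on the monomials $Z_I=\prod_{i\in I}Z_i$ with $|I|\le q$. Estimate their entries by sample means, using $Z_IZ_{I'}=Z_{I\triangle I'}$ and replacing each $Z_I$ by $(\prod_{i\in I}\hat T_i)1$. Solve, and round the coefficients to multiples of $2^{-q}$. The resulting indicator functions define $\hat h$.

Finally, for a rule $\chi$ on $\mathbb R^k$, let

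$$\hat R(\chi)=\max_{z\in\{\pm1\}^k}\ \mathbb P_{t\sim\mathcal N(z,\hat\Sigma)}\big(\chi(t)\neq\hat h(z)\big).$$

Choose $\hat\chi$ to make $\hat R$ small, and classify with $\hat\chi\circ\hat u$.

## 5 Analysis of GERTRUDE

All polynomials below have degree bounded in terms of $r,p$ and, under (A3), $q$. We write $a\lesssim b$ if $a\le\kappa^Cb$ for some $C$ depending only on these constants. Proofs are in Appendix A.

The first lemma says that a polynomial in the features and the hidden labels has a surrogate that uses no labels. The degree of the surrogate does not grow with $k$.

**Lemma 1.** *For every $s$ and every polynomial $H(v,z)$ there is a polynomial $\psi(v)$, of degree bounded in terms of $s$, $p$ and $\deg H$, such that $\|\psi\|\lesssim\|H\|$ and*

$$\mathbb E_z[G(V)\psi(V)]=\mathbb E_z[G(V)H(V,z)]$$

*for all $z\in\mathcal Z$ and all polynomials $G$ of degree at most $s$.*

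It follows that a low-degree Stein identity cannot arise from cancellation between subclasses. This is why the true operators pass the test in Step 2.

**Lemma 2.** *For every $b_1$ there is $b_2$ with the following property. Suppose $D\in\mathcal D_p$ satisfies $|\mathbb E[Df]|\lesssim\delta\|f\|$ whenever $\deg f\le b_2$. Then $|\mathbb E[Z_i\,Df]|\lesssim\delta\|f\|$ for $i\le k$ and $\deg f\le b_1$. If $D\in\mathcal D_1$, the same bound holds for $|\mathbb E[u_i\,Df]|$.*

For the converse, say that an operator $T$ *reads* an affine function $\ell$ on $\mathbb R^k$ if $\|T\|,\|\ell\|\lesssim1$ and:

- **(R1)** $|\mathbb E_z[Tf]-\ell(z)\mathbb E_z[f]|\lesssim\delta\|f\|$ for all $z\in\mathcal Z$ and all polynomials $f$ of any fixed degree;
- **(R2)** $\|(T1)\circ g-\ell(v_1,\dots,v_k)\|\lesssim\delta$.

**Lemma 3.** *There are a degree $b_1$ and a linear map $T\mapsto\ell_T$ from $\mathcal D_1$ to affine functions, of norm $\lesssim1$ and with $\ell_{T_i}(z)=z_i$ for $i\le k$, such that the following holds. Suppose $\|T\|\lesssim1$ and, whenever $\deg f\le b_1$, the quantities*

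$$\text{(i) }\mathbb E[T(w_lf)]\ \ (l\le d),\qquad\text{(ii) }\mathbb E[TS_jf]\ \ (j\le m),\qquad\text{(iii) }\mathbb E[(T1)(T_jf)]\ \ (j>k)$$

*are $\lesssim\delta\|f\|$ in absolute value. Then $T$ reads $\ell_T$.*

Together, these lemmas give the feature space that [2] had to assume.

**Theorem 1.** *Assume model (1) with (A1) and (A2). There is $C=C(r,p)$ such that the following holds for $n\ge\kappa^C$. Steps 1 and 2 use no labels and take at most $\kappa^Cn$ operations. With probability at least $1-1/\kappa$, the map $\hat\phi$ has exactly $k$ coordinates and*

$$\max_{z\in\mathcal Z}\ \mathbb E_z\big\|\hat\phi(X)-(BU+c)\big\|^2\le\frac{\kappa^C}{n}$$

*for some invertible matrix $B$ and vector $c$ with $\|B\|,\|B^{-1}\|,\|c\|\le\kappa^C$.*

Under (A3) we can also remove the affine ambiguity and describe every subclass.

**Theorem 2.** *Assume model (1) with (A1)–(A3). There is $C=C(r,q)$ such that the following holds for $n\ge\kappa^C$ and $\epsilon=\kappa^C/\sqrt n$. GERTRUDE computes $\hat u,\hat\Sigma,\hat h$ in at most $\kappa^Cn$ operations. With probability at least $1-1/\kappa$, after permuting the attributes and flipping their signs, $\hat h=h$ and*

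$$\max_{z\in\{\pm1\}^k}\mathrm{TV}\Big(\text{law of }\hat u(X)\text{ under }\mathbb P_z,\ \ \mathcal N(z,\hat\Sigma)\Big)\le\epsilon .$$

*On the same event:*

*(a) Every $\hat\chi$ that minimizes $\hat R$ to within $\epsilon$ over all randomized rules satisfies $R_{\rm robust}(\hat\chi\circ\hat u)\le R^*+3\epsilon$.*

*(b) If $\Sigma$ is diagonal, a classifier with robust error at most $R^*+3\epsilon$ can be computed in $(\kappa n)^C$ operations.*

*(c) For two classes and any $\Sigma$, one can compute in $(\kappa n)^C$ operations a classifier whose robust error exceeds that of the best halfspace in $V$ by at most $3\epsilon$.*

Neither bound involves the number of subclasses or the smallest subclass proportion. In Example 3.1, part (c) attains error $\Phi(-\tau/\sqrt2)+3\epsilon$ from $\mathrm{poly}(k)/\epsilon^2$ examples without subclass labels.

## 6 Conclusion

For common-covariance Gaussian subclasses seen through a polynomially invertible map, the feature space can be learned in polynomial time under (A1) and (A2). Under (A3), polynomially many coarsely labeled examples suffice to protect all $2^k$ subclasses. Unlike the theorem of [2], which is given the features, our results do not cover unequal covariances. Extending the method to that case, to piecewise affine maps, and to practical sample sizes remains open.

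## Appendix A: Derivations and Proofs

### A.1 Analysis of Example 3.1

Let $\bar z$ be the average of $z_2,\dots,z_k$. Let $Z$ be uniform on $E=\{z\in\{\pm1\}^k:|\bar z|\le0.01\}$, and let $Y=Z_1$. With $\xi\sim\mathcal N(0,I)$, set

$$X_1=\tau(Z_1+2\bar Z)+\xi_1,\qquad X_i=\frac{2\tau Z_i}{\sqrt{k-1}}+\xi_i\quad(i\ge2).$$

The mixing matrix and its inverse have norm $\mathrm{poly}(k)$.

On the uniform cube, Bonami's inequality gives $\mathbb EF^4\le81\|F\|^4$ for multilinear $F$ of degree at most $2$. Hence $\mathbb E[F^2\mathbf 1_{E^c}]\le9\|F\|^2\,\mathbb P(E^c)^{1/2}\le\|F\|^2/2$ for large $k$. This proves (A3) with $q=2$, and also the covariance bound in (A2).

A halfspace $(\theta,\theta_0)$ with $\|\theta\|=1$ has margin $z_1(\langle\theta,\mathbb E_zX\rangle+\theta_0)$ on subclass $z$, and error $\Phi(-\text{margin})$. The normalized score $X_1-\sum_{i\ge2}X_i/\sqrt{k-1}$ has margin $\tau/\sqrt2$ on every subclass.

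The score $X_1$ has margin at least $0.98\tau$ on $E$, while the average margin of any halfspace over $E$ is $\tau\theta_1$. So a halfspace that is optimal on $E$ has $\theta_1\ge0.98$, and its other weights have norm at most $0.2$. Its margins on the two subclasses $\pm(1,-1,\dots,-1)$ average to at most $\tau(-0.98+0.4)<-\tau/2$. ∎

### A.2 Preliminaries

Since $n\ge\kappa^C$ with $C$ large, we may assume that $\delta$ is below any required fixed power of $1/\kappa$. We write $a\approx b$ for $\|a-b\|\lesssim\delta$.

**Norms.** Assumption (A1) forces $m\le d$, so all our spaces have dimension $\lesssim1$. Checking on monomials shows that the following linear or bilinear maps have norm $\lesssim1$: multiplication, differentiation, substitution of a fixed polynomial map of norm $\lesssim1$, application and composition of operators, and $\mathbb E_z$. We also have

$$\|F\|^2\lesssim\mathbb E_zF(V)^2,\qquad\|\ell\|^2\lesssim\mathbb E\,\ell(Z)^2\tag{5}$$

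for polynomials $F$ and affine functions $\ell$.

For the first bound, write $V=\mu_z+\Gamma^{1/2}\zeta$ with $\zeta$ standard normal, and expand $F(V)$ in orthonormal Hermite polynomials of $\zeta$. The map from these coefficients back to those of $F$ has norm $\lesssim1$. For the second, $\mathrm{Cov}(Z)\succeq\kappa^{-1}I$ controls the linear part, and $\mathbb E\ell(Z)$ then controls the constant.

Combining the two gives $\|G\|^2\lesssim\mathbb EG(V,Z)^2$ whenever $G(v,z)$ is affine in $z$.

**Sampling.** Apply Chebyshev's inequality to each monomial up to the largest degree used, and take a union bound. With probability at least $1-1/(2\kappa)$,

$$|\hat{\mathbb E}f-\mathbb Ef|\lesssim\delta\|f\|\quad\text{for all polynomials }f\text{ up to that degree}.\tag{6}$$

Under (A3) we include the same bound for $\mathbf 1(Y=y)f$, for each of the at most $2^q$ labels. We work on this event. The bound is uniform in $f$, so it applies to data-dependent polynomials.

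**Gaussian smoothing.** Let $(\mathcal HF)(\mu)=\mathbb EF(\mu+\Gamma^{1/2}\zeta)$, so that $\mathbb E_zF=\mathcal HF(\mu_z)$. On polynomials, $\mathcal H^{\pm1}=\exp(\pm\frac12\nabla^\top\Gamma\nabla)$ are finite series. They preserve degree and have norm $\lesssim1$.

Define $\mathsf T_jF=v_jF-(\Gamma\nabla F)_j$ and $\mathsf S_j=\rho_j(\mathsf T_j)$. Gaussian integration by parts and the chain rule give

$$\mathcal H(\mathsf T_jF)(\mu)=\mu_j\,\mathcal HF(\mu),\qquad(T_jf)\circ g=\mathsf T_j(f\circ g).\tag{7}$$

Together with $w\circ g=0$, these prove (3).

**Lemma 4.** *If $\mathbb E_z\psi(V)=0$ for all $z\in\mathcal Z$, then $\psi=\sum_{j\le m}\mathsf S_j\psi_j$ with $\deg\psi_j\le\deg\psi$ and $\|\psi_j\|\lesssim\|\psi\|$. If $\mathbb E\psi(t,N)=0$ for all $t\in\mathbb R^k$, only the terms with $j>k$ are needed.*

*Proof.* Divide $\mathcal H\psi$ by the monic polynomials $\rho_j(\mu_j)$. Each monomial needs a bounded number of reduction steps, so the quotients have norm $\lesssim\|\psi\|$. The remainder has degree below $|A_j|$ in each $\mu_j$ and vanishes on $A_1\times\dots\times A_m$. It is therefore zero. Apply $\mathcal H^{-1}$ and use (7).

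In the second case $\mathcal H\psi(t,0)=0$ for all $t$. So each monomial of $\mathcal H\psi$ is divisible by $\mu_j=\rho_j(\mu_j)$ for some $j>k$. ∎

**Adapted coordinates.** For a polynomial $F(v,\omega)=\sum_\gamma F_\gamma(v)\omega^\gamma$ on $\mathbb R^{m+d}$, consider $f(x)=F(u(x),w(x))$. Then $\|f\|\lesssim\|F\|$ and $f\circ g=F_0$. Every polynomial $f$ arises in this way with $\|F\|\lesssim\|f\|$, by taking $F(v,\omega)=f(g(v)+\omega)$.

**Lemma 5.** *For $D\in\mathcal D_p$ there are polynomials $G_\gamma(v,z)$, $|\gamma|\le p$, of degree at most $s_0=s_0(r,p)$ and norm $\lesssim\|D\|$, such that for every $F$, with $f=F(u,w)$, and every $z\in\mathcal Z$,*

$$\mathbb E_z[Df]=\sum_\gamma\mathbb E_z[G_\gamma(V,z)F_\gamma(V)].\tag{8}$$

*For a first-order operator $a+\langle b,\nabla\rangle$, put*

$$\alpha=a\circ g,\qquad\beta_j=\langle b,\nabla u_j\rangle\circ g,\qquad\nu_l=\langle b,\nabla w_l\rangle\circ g.$$

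*Then $G_\gamma=\nu_l$ when $\gamma$ is the $l$-th unit vector, $G_\gamma=0$ when $|\gamma|>1$, and*

$$G_0(v,z)=\alpha(v)-\operatorname{div}\beta(v)+\beta(v)^\top\Gamma^{-1}(v-\mu_z).\tag{9}$$

*Proof.* At $x=g(v)$ we have $(u,w)=(v,0)$. By the chain rule, $(Df)(g(v))$ is a combination of $v$-derivatives of the $F_\gamma$, with polynomial coefficients that do not depend on $F$. Remove these derivatives one at a time using

$$\mathbb E_z[c\,\partial_jF_\gamma]=\mathbb E_z\Big[\big(c\cdot(\Gamma^{-1}(V-\mu_z))_j-\partial_jc\big)F_\gamma\Big],$$

which holds for any two polynomials $c$ and $F_\gamma$. For a first-order operator, a single application gives (9). ∎

### A.3 Proof of Lemma 1

Let $\Lambda(t)=\int_0^tx^s(1-x)^s\,dx\big/\int_0^1x^s(1-x)^s\,dx$. Then $t^{s+1}$ divides $\Lambda$, and $(t-1)^{s+1}$ divides $\Lambda-1$. Let $L_a$, $a\in A_i$, be the Lagrange basis polynomials on $A_i$, and set

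$$\sigma_i(t)=\sum_{a\in A_i}a\,\Lambda(L_a(t)).$$

For each $a\in A_i$, the polynomial $\sigma_i(t)-a$ is divisible by $(t-a)^{s+1}$. By (A2), $\|\sigma_i\|\lesssim1$.

Put $K(\mu,z)=\mathcal H[H(\cdot,z)](\mu)$, a polynomial in $(\mu,z)$, and define

$$\psi=\mathcal H^{-1}\big[K\big(\mu,\sigma_1(\mu_1),\dots,\sigma_k(\mu_k)\big)\big].$$

Its degree and norm are as claimed. For $z\in\mathcal Z$, all derivatives of order at most $s$ of

$$\mathcal H[\psi-H(\cdot,z)](\mu)=K(\mu,\sigma(\mu))-K(\mu,z)$$

vanish at $\mu=\mu_z$.

Let $\varphi_\mu$ be the density of $\mathcal N(\mu,\Gamma)$. Differentiating under the integral shows that $\psi-H(\cdot,z)$ is orthogonal under $\mathbb P_z$ to the polynomials $(\partial_\mu^\gamma\varphi_\mu/\varphi_\mu)|_{\mu=\mu_z}$ with $|\gamma|\le s$. Their leading terms are $(\Gamma^{-1}v)^\gamma$, so they span all polynomials of degree at most $s$. ∎

### A.4 Proof of Lemma 2

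Given $H(v,z)$, take $\psi$ from Lemma 1 with $s=s_0$. Apply the hypothesis to the test polynomial $\psi(u)w^\gamma$. By (8), and Lemma 1 applied separately for each $z$,

$$|\mathbb E[G_\gamma(V,Z)H(V,Z)]|=|\mathbb E[G_\gamma(V,Z)\psi(V)]|\lesssim\delta\|H\|.\tag{10}$$

Choose $b_2\ge b_1+r$ large enough to cover these test polynomials for the two kinds of $H$ used next.

Let $\deg f\le b_1$, and write $f=F(u,w)$ with $\|F\|\lesssim\|f\|$. Take $H=z_iF_\gamma(v)$ in (10) and sum over $\gamma$. By (8), this gives $|\mathbb E[Z_iDf]|\lesssim\delta\|f\|$.

If $D\in\mathcal D_1$, then $G_0$ is affine in $z$. Taking $\gamma=0$ and $H=G_0$, and using (5), gives $\|G_0\|^2\lesssim\delta\|G_0\|$. So $G_0\approx0$. The coefficient of $z$ in (9) is $-\Sigma^{-1}(\beta_1,\dots,\beta_k)$, so $\beta_i\approx0$ for $i\le k$. The product rule gives

$$\mathbb E[u_i\,Df]=\mathbb E[D(u_if)]-\mathbb E[\beta_i(V)f(X)],$$

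and both terms are $\lesssim\delta\|f\|$ in absolute value. ∎

### A.5 Proof of Lemma 3

Take $\alpha,\beta,\nu,G_0$ from Lemma 5 for the operator $T$, and define $\ell_T(z)=G_0(0,z)$. This map is linear in $T$ and has norm $\lesssim1$. For $T=T_i$, the identity $u\circ g=\mathrm{id}$ gives $\alpha=v_i$ and $\beta_j=-\Gamma_{ij}$, so $G_0=z_i$.

The test polynomials below have degree bounded in terms of $r$ and $p$ alone. Let $b_1$ be such a bound.

**The operator is nearly tangent to the data.** Use (i) with $f=\nu_l\circ u$. By (8), $\mathbb E\nu_l(V)^2\lesssim\delta\|\nu_l\|$, so (5) gives $\nu_l\approx0$. Therefore, for every $z$ and $f$,

$$\big|\mathbb E_z[Tf]-\mathbb E_z[G_0(V,z)f(g(V))]\big|\lesssim\delta\|f\|.\tag{11}$$

**The polynomial $G_0$ is nearly constant in $v$.** Let

$$G^+(v,z)=G_0(v,z)-\ell_T(z),\qquad H(v,z)=G^+(v,z)-\mathbb E_z[G^+(V,z)].$$

Here $H$ is a polynomial in $(v,z)$ with $\|H\|\lesssim\|G^+\|$. Let $\psi$ be its surrogate from Lemma 1 with $s=s_0$. Taking $G=1$ in that lemma shows that $\mathbb E_z\psi=0$ for every $z\in\mathcal Z$. So Lemma 4 gives $\psi=\sum_j\mathsf S_j\psi_j$.

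By (7), the polynomial $f=\sum_jS_j(\psi_j\circ u)$ satisfies $f\circ g=\psi$. Both $f$ and the $\psi_j\circ u$ have norm $\lesssim\|G^+\|$. Since $G_0-H$ depends only on $z$, hypothesis (ii) and (11) give

$$\mathbb E[H^2]=\mathbb E[G_0H]=\mathbb E[G_0\psi]\lesssim\delta\|G^+\|.$$

For fixed $z$, the polynomial $G^+(\cdot,z)$ is $H(\cdot,z)$ with its constant term removed. Its coefficients are affine in $z$. The two parts of (5) therefore give

$$\|G^+\|^2\lesssim\mathbb E\|G^+(\cdot,Z)\|^2\le\mathbb E\|H(\cdot,Z)\|^2\lesssim\mathbb E[H^2].$$

Hence $G^+\approx0$. With (11), this proves (R1).

**The function $T1$ is nearly a latent feature.** Write $v_{\le k}=(v_1,\dots,v_k)$. The coefficient of $z$ in $G^+$ is $-\Sigma^{-1}(\beta_i(v)-\beta_i(0))_{i\le k}$, so $\partial_i\beta_i\approx0$ for $i\le k$. Substituting $z=v_{\le k}$ in the polynomial identity (9) now yields

$$\ell_T(v_{\le k})\approx\alpha+\sum_{j>k}(v_j\beta_j-\partial_j\beta_j).$$

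Average over the nuisance coordinates. The sum vanishes by integration by parts. So $\bar\alpha(v):=\mathbb E\,\alpha(v_{\le k},N)$ satisfies $\bar\alpha\approx\ell_T(v_{\le k})$.

By the second part of Lemma 4, $\alpha-\bar\alpha=\sum_{j>k}\mathsf T_j\psi'_j$ with $\|\psi_j'\|\lesssim\|\alpha-\bar\alpha\|$. Since $\alpha=(T1)\circ g$, hypothesis (iii) with $f=\psi_j'\circ u$ gives

$$\mathbb E(\alpha-\bar\alpha)^2=\mathbb E[\alpha(\alpha-\bar\alpha)]\lesssim\delta\|\alpha-\bar\alpha\|.$$

By (5), $\alpha\approx\bar\alpha$. This proves (R2). ∎

### A.6 Proof of Theorem 1

Call a linear combination *bounded* if its coefficients are $\lesssim1$. Reading is preserved by bounded combinations.

**Every $T\in\mathcal L$ reads $\ell_T$.** By (3), (4) and (6), each $S_j$ and each multiplication by $w_l$ is a bounded combination of $\mathcal K_p$. Likewise, each $T_j=S_j$ with $j>k$ is a bounded combination of $\mathcal K_1$. A member of $\mathcal L$ has norm at most $1$ and satisfies the constraints of Step 2 to within $\delta$. By linearity and (6), it satisfies the hypotheses of Lemma 3.

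**Each $T_i$ with $i\le k$ is a bounded combination of $\mathcal L$.** By (4) and (6), all $D\in\mathcal K_p$ and $D'\in\mathcal K_1$ satisfy the hypothesis of Lemma 2. So for each monomial $f$ in Step 2,

$$\mathbb E[T_i(Df)]=\mathbb E[Z_i\,Df]\approx0,\qquad\mathbb E[(T_i1)(D'f)]=\mathbb E[u_i\,D'f]\approx0.$$

The claim follows from (6) and (4).

**The selected operators form a well-conditioned basis.** Let $L$ be the $k\times|\mathcal L|$ matrix whose columns are the linear parts of the $\ell_T$. Then $\|L\|\lesssim1$. Since $\ell_{T_i}=z_i$, the previous paragraph shows that $L$ has a right inverse of norm $\lesssim1$.

By (R2) and (6), the sample covariance in Step 2 is $\approx L^\top\mathrm{Cov}(U)L$. This matrix has rank $k$, and its nonzero eigenvalues are $\gtrsim1$. By Weyl's inequality, exactly $k$ sample eigenvalues exceed $\sqrt\delta$, and these are $\gtrsim1$.

Let $O$ hold the selected eigenvectors as columns, and put $B=(LO)^\top$. Then $\|B\|\lesssim1$. The least eigenvalue of $B\,\mathrm{Cov}(U)B^\top$ is $\gtrsim1$, so $\|B^{-1}\|\lesssim1$. Each $Q_a$ reads $(Bz+c)_a$, for a vector $c$ with $\|c\|\lesssim1$. Property (R2) now gives the stated error bound under every $\mathbb P_z$.

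The procedure computes $\lesssim1$ sample moments and then works with matrices of size $\lesssim1$. This gives the running time. ∎

### A.7 Proof of Theorem 2

**Moments of the hidden labels.** Suppose boundedly many operators $P_1,\dots,P_j$ read $\ell_1,\dots,\ell_j$. Iterating (R1) gives $\mathbb E_z[P_1\cdots P_j1]\approx\prod_a\ell_a(z)$ for all $z$. Since $Y$ is a function of $Z$, (6) gives

$$\hat{\mathbb E}[P_1\cdots P_j1]\approx\mathbb E\prod_a\ell_a(Z),\tag{12}$$

and the same holds with a factor $\mathbf 1(Y=y)$ inside both expectations.

**Step 3 finds the attributes.** By (12), the matrix in Step 3 is $\approx$ the moment matrix $\Omega$ of $W=BZ+c$. Every quadratic $F$ has a unique decomposition

$$F(Bz+c)=\sum_i\lambda_i(z_i^2-1)+F^\circ(z)$$

with $F^\circ$ multilinear. The map $F\mapsto(\lambda,F^\circ)$ and its inverse have norm $\lesssim1$. By (A3), $\mathbb EF(W)^2=\mathbb EF^\circ(Z)^2\gtrsim\|F^\circ\|^2$. So $\ker\Omega=\{F:F^\circ=0\}$ has dimension $k$, and the other eigenvalues of $\Omega$ are $\gtrsim1$. By the Davis–Kahan theorem, the projector used in Step 3 is $\approx$ the projector onto $\ker\Omega$.

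Let $F,F'$ be the projections of the two Gaussian vectors onto $\ker\Omega$. Given the sample, their coordinates $\lambda,\lambda'$ are independent centered Gaussian vectors whose covariances and inverse covariances have norm $\lesssim1$. With probability at least $1-1/(2\kappa)$, the two original vectors have norm $\lesssim1$ and

$$|\lambda_i|\gtrsim1,\qquad|\lambda_i'/\lambda_i-\lambda_j'/\lambda_j|\gtrsim1\quad(i\ne j).$$

This follows from a union bound: each $\lambda_i$ is Gaussian with variance $\gtrsim1$, and so is each difference once we condition on a $\lambda$ of norm $\lesssim1$.

On this event $\hat F\approx F$ and $\hat F'\approx F'$. The Hessian $\nabla^2F=2B^{-\top}\mathrm{diag}(\lambda)B^{-1}$ has an inverse of norm $\lesssim1$, and the critical point of $F$ is $c$. Hence $\hat c\approx c$ and

$$B^\top(\nabla^2\hat F')(\nabla^2\hat F)^{-1}B^{-\top}\approx\mathrm{diag}(\lambda_i'/\lambda_i).$$

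The diagonal entries have gaps $\gtrsim1$. By Gershgorin's theorem, the real matrix on the left has simple real eigenvalues, each $\approx$ one diagonal entry. The eigenvector equation then shows that its unit eigenvectors are $\approx$ signed coordinate vectors.

So, up to order and sign, $\hat e_i\approx e_i$, where $e_i$ is the normalized $i$-th row of $B^{-1}$. We have $\langle e_i,Bz\rangle=a_iz_i$ with $1\lesssim a_i\lesssim1$, and $\mathbb E\langle e_i,W-c\rangle^2=a_i^2$. The identity operator reads the constant $1$. Thus, after relabeling the attributes, $\hat T_i$ reads $z_i$.

**Step 4 finds $\Sigma$ and $h$.** By (R2), $\hat u\circ g\approx v_{\le k}$. By (6) and (12), $\hat\Sigma\approx\mathbb E[UU^\top]-\mathbb E[ZZ^\top]=\Sigma$.

The function $\mathbf 1(h(z)=y)$ depends on at most $q$ attributes. It is therefore multilinear of degree at most $q$, with coefficients in $2^{-q}\mathbb Z$, and it solves the population normal equations exactly. By (A3), each label in the range of $h$ has probability at least $2^{-q}/\kappa$, so it occurs in the sample by (6). The Gram matrix is $\succeq\kappa^{-1}I$ by (A3), and the estimated equations are $\approx$ the true ones by (12). Rounding recovers every coefficient, so $\hat h=h$.

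**Total variation.** Fix $z$, and let $\varphi$ be the density of $V$ under $\mathbb P_z$. Define

$$\Psi(v)=\big(\hat u(g(v)),v_{k+1},\dots,v_m\big)=v+\eta(v).$$

Then $\eta\approx0$, and $\eta$ has degree at most $s=r^3$.

Let $\mathcal B$ be the ball of radius $\delta^{-1/(2s)}$ about the origin. Markov's inequality for $\|V\|^{2s}$ gives $\mathbb P_z(V\notin\mathcal B)\lesssim\delta$. On $\mathcal B$ we have $\|\nabla\eta(v)\|\lesssim\sqrt\delta$, so $\|\nabla\eta(v)\|\le1/2$. Hence $\Psi$ is injective on $\mathcal B$, and $|\log\det\nabla\Psi(v)|\le2m\|\nabla\eta(v)\|$ there.

Put $\Delta=\log(\varphi\circ\Psi/\varphi)+\log\det\nabla\Psi$. The first term is a polynomial $\approx0$, so $\mathbb E_z[\mathbf 1_{\mathcal B}|\Delta|]\lesssim\delta$. By a change of variables,

$$1-\mathrm{TV}(\Psi(V),V)\ \ge\int_{\mathcal B}\min\{\varphi,\ (\varphi\circ\Psi)\det\nabla\Psi\}\ \ge\ \mathbb P_z(V\in\mathcal B)-\mathbb E_z[\mathbf 1_{\mathcal B}|\Delta|].$$

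Projecting onto the first $k$ coordinates shows that the law of $\hat u(X)$ is within total variation $\lesssim\delta$ of $\mathcal N(z,\Sigma)$. Pinsker's inequality gives $\mathrm{TV}(\mathcal N(z,\Sigma),\mathcal N(z,\hat\Sigma))\lesssim\delta$. These bounds are uniform in $z$, and they prove the displayed claim of the theorem.

Let $R^U(\chi)$ be the robust error of a rule $\chi$ applied to the true features $U$. For $C$ large enough, every rule $\chi$ on $\mathbb R^k$ satisfies

$$|R_{\rm robust}(\chi\circ\hat u)-\hat R(\chi)|\le\epsilon,\qquad|\hat R(\chi)-R^U(\chi)|\le\epsilon.\tag{13}$$

**Part (a).** Given a classifier $\chi'$ on $\mathbb R^d$, consider the randomized rule $t\mapsto\chi'(g(t,N'))$, where $N'$ is a fresh copy of $N$. Applied to $U$, it has the same error as $\chi'$ on every subclass. So $\inf_\chi R^U(\chi)\le R^*$, and (13) gives the claim.

**Part (b).** Let $J$ be the set of attributes on which $h$ depends. It can be read from $\hat h$, and $|J|\le q$.

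Given any rule on $U$, replace $U_{J^c}$ by an independent draw from its law when $z_{J^c}=(1,\dots,1)$. Since $\Sigma$ is diagonal, the new rule's error on $z$ equals the old rule's error on $(z_J,1,\dots,1)$. So rules that use only $U_J$ approach $R^*$, and for them $\hat R$ involves at most $2^q$ Gaussians on $\mathbb R^J$.

Partition $[-1/\delta,1/\delta]^J$ into cubes of side $\delta$. Replace each of these Gaussian densities by its value at the center on each cube, and by zero outside the box. This changes it by $\lesssim\delta$ in $L^1$. Minimizing the worst error over randomized rules then becomes a linear program of size $n^{O(q)}$, which we solve to accuracy $\delta$. The result minimizes $\hat R$ to within $\epsilon$ among rules on $\mathbb R^J$, and (13) finishes the proof.

**Part (c).** Encode the two classes as $\pm1$. The least margin of $(\theta,\theta_0)$ over all subclasses is

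$$M(\theta,\theta_0)=\min_z h(z)\big(\langle\theta,z\rangle+\theta_0\big)=\min_{a\in\{\pm1\}^J}h(a)\big(\langle\theta_J,a\rangle+\theta_0\big)-\|\theta_{J^c}\|_1 .$$

Maximizing $M$ subject to $\theta^\top\hat\Sigma\theta\le1$ is a second-order cone program of size $\lesssim1$. Let $M^*\ge0$ be its value. Both classes occur, so we may restrict to $|\theta_0|\lesssim1$.

Solve the program to accuracy $\delta$. Output the resulting halfspace if its margin is positive, and a fair coin otherwise. In either case $\hat R\le\Phi(-M^*)+\delta$.

Now take any nonconstant halfspace in $V$, and scale its score to have unit variance under $\mathcal N(\mu_z,\mathrm{diag}(\hat\Sigma,I))$. Its first $k$ weights are feasible for the program, so its worst error under these Gaussians is at least $\Phi(-M^*)$. Its true robust error is therefore at least $\Phi(-M^*)-\epsilon$. Constant rules have robust error $1$. Combining these bounds with (13) completes the proof. ∎
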